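# The Value of Demand Forecasts in Continuous-Time Inventory and Cash Management: Short Horizons and Three Solvable Cases

Claude

*Autonomous unpublished manuscript*

We ask how much a manager saves by knowing the demand $H$ time units in advance, in the cash management model with Wiener demand and linear holding and penalty costs. With fixed and proportional transactions costs, drift and discounting, a short forecast is worth at most an explicit change in the transactions costs. If the return points for the changed costs lie on opposite sides of zero, and $H$ is small relative to the spacing of the thresholds, a simple policy applied to the forecast balance earns this amount up to an exponentially small error. We then drop the fixed costs and solve three cases exactly. When overdrafts are prohibited, we find an optimal discounted-cost policy for every $H>0$. For a perfect forecast and a vanishing discount rate, we obtain the optimal cost rate in closed form, both for cash management without drift and for inventory with positive drift. In the former the saving is given by gamma functions and lies between 20 and 33 percent. In the latter the forecast can reduce the cost rate by an arbitrarily large factor.

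---

CONSTANTINIDES AND RICHARD [5] proved that a simple $(d,D,U,u)$ policy is optimal for cash management with Wiener demand, and Dai and Yao [7] extended the result to convex holding costs. Harrison and Taylor [12] and Harrison and Taksar [11] solved models with proportional costs only. All of these authors require the controls to be non-anticipating. A treasurer, however, usually knows the receipts and payments of the next few days. What is this knowledge worth, and how should it be used?

Stone [19] proposed a heuristic that combines control limits with a forecast of the balance. Daellenbach [6] used simulation to assess cash management rules. Mensching, Garstka and Morton [13] gave planning-horizon procedures for known demand. A worst-case comparison with hindsight is also available: in discrete time, with symmetric proportional costs, the algorithm of Bansal et al. [2] loses at most a factor of two. None of these works determines the optimal expected cost with a forecast.

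Looking ahead has been analyzed in other problems. Ernst, Rogers and Zhou [10] bound its value in optimal stopping. Bank, Dolinsky and Rásonyi [1] solve an investment problem with quadratic trading costs. Spencer, Sudan and Xu [18] show that future information can keep a heavy-traffic queue bounded when no online rule can. Dunlap [9] evaluates a different pathwise optimization of a Wiener path, its regularized total variation. We know of no exact results for the present model.

In this paper we exploit the linear holding and penalty costs of [5] in two ways. First, making a transaction earlier saves at most a fixed amount per unit, so a forecast acts as a rebate. For zero drift, with return points on opposite sides of zero, the explicit cost rate $\gamma_0$ of [4, 5] becomes
$$\gamma_H^2=\gamma_0^2-hp\sigma^2H+O(e^{-c/H})\qquad (H\to0),$$
and the correction $hp\sigma^2H$ does not depend on the transactions costs. Second, without fixed costs each unit of cash can be managed separately. This decomposition is borrowed from inventory theory [14] and from $L^1$ total-variation denoising [3]. We show that for Wiener demand the single-unit problems can be solved. With a perfect forecast and no drift they lead to a stable process of index $1/2$ confined to an interval.

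Section 1 states the model, and Section 2 treats short forecasts. Section 3 finds the optimal policy when overdrafts are prohibited. Section 4 gives the value of a perfect forecast for cash and for inventory.

## 1. MODEL FORMULATION

Cumulative demand is $S(t)=\mu t+\sigma w(t)$, where $\sigma>0$ and $w$ is a standard Wiener process with augmented filtration $\mathcal F_t$. A policy $z$ consists of cumulative deposits $z^+$ and withdrawals $z^-$. Both are nondecreasing and right-continuous, and vanish at negative times. The supply and the cash balance are
$$y(t)=x_0+z^+(t)-z^-(t),\qquad x(t)=y(t)-S(t).$$
The policy has *horizon* $H$ if $z^\pm(t)$ is $\mathcal F_{t+H}$-measurable. Thus $H=0$ is the model of [5], and $H=\infty$ is a perfect forecast.

Let $C(x)=\max[hx,-px]$, and let $n^\pm$ count the jumps of $z^\pm$. The cost up to time $T$ is
$$G(T)=\int_0^TC(x(t))\,dt+k^+z^+(T)+k^-z^-(T)+K^+n^+(T)+K^-n^-(T).$$
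Here $h,p,k^\pm>0$, and we write $k=k^++k^-$. The fixed costs $K^\pm$ are either both zero or both positive; in the latter case $z^\pm$ must be step functions. For $\beta>0$ the discounted cost is
$$J(z)=E\int_{[0,\infty)}e^{-\beta t}\,dG(t)=\int_0^\infty\beta e^{-\beta T}\,EG(T)\,dT.\tag{1}$$
Its infimum over policies with horizon $H$ is $V_H(x_0)$. The optimal cost rate is $\gamma_H=\lim_{\beta\to0}\beta V_H(0)$.

We use two known results for $H=0$. First, suppose that
$$K^\pm>0,\qquad h>\beta k^-,\qquad p>\beta k^+.\tag{2}$$
Then there are $d<D\le U<u$ such that it is optimal to raise the balance to $D$ when it is at or below $d$, and to lower it to $U$ when it is at or above $u$ [5, 7].

Second, let $\mu=0$, $r^+=(3p^2\sigma^2K^+/4)^{1/3}$ and $r^-=(3h^2\sigma^2K^-/4)^{1/3}$. The optimal cost rate and thresholds are [4, 5]
$$\gamma_0^2=\frac{hp\sigma^2k+p(r^-)^2+h(r^+)^2}{h+p},\qquad u,U=\frac{\gamma_0\pm r^-}{h},\qquad d,D=-\frac{\gamma_0\pm r^+}{p},\tag{3}$$
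provided these give $D<0<U$. For $K^\pm=0$ the policy is reflection at $d$ and $u$.

Formula (3) was derived for average cost, but it also gives $\lim\beta V_0$. Indeed, the average-cost potential $f$ has $\frac12\sigma^2f''=\gamma_0-C$ on $(d,u)$, with slope $-k^+$ to the left and $k^-$ to the right. Itô's formula gives $J\ge\gamma_0/\beta+f(x_0)-\beta E\int e^{-\beta t}f(x(t))\,dt$, with equality for the simple policy, and $|f|\le\text{const}\cdot(1+C)$.

## 2. VALUE OF A SHORT FORECAST

A manager with horizon $H$ can imitate any non-anticipating policy while making each transaction $H$ earlier. He then saves holding costs on withdrawals and penalty costs on deposits, but pays for the transactions sooner. This suggests the changed costs
$$\tilde K^\pm=e^{\beta H}K^\pm,\qquad p-\beta\tilde k^+=e^{\beta H}(p-\beta k^+),\qquad h-\beta\tilde k^-=e^{\beta H}(h-\beta k^-).\tag{4}$$
The change preserves (2). Let $\tilde J$ denote cost under (4). Let $\tilde V$ be the corresponding value function without forecasts, and put
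$$W(x_0)=E\Big[\int_0^He^{-\beta t}C(x_0-S(t))\,dt+e^{-\beta H}\tilde V(x_0-S(H))\Big].$$

**THEOREM 1.** *Suppose (2) holds, and $H>0$ is small enough that $\tilde k^\pm>0$. Then $V_H\ge W$.*

*Let $(d,D,U,u)$ be the optimal simple policy for the costs (4). Suppose further that*
$$\delta=\min[U,\,-D,\,u-U,\,D-d]-|\mu|H>0,\qquad \varepsilon=\exp(-\delta^2/4\sigma^2H)\le\tfrac12 .$$
*Then the policy $z$ that applies $(d,D,U,u)$ to the forecast balance $x(t)-[S(t+H)-S(t)]$ satisfies, for every $x_0$,*
$$W\le V_H\le J(z)\le W+5(h+p)\sigma\sqrt H\,\varepsilon/\beta .$$

*Proof.* Let $z$ be any policy with horizon $H$. The delayed policy $\tilde z(t)=z(t-H)$ is non-anticipating and idle before time $H$. Put $\Delta^\pm(t)=z^\pm(t)-z^\pm(t-H)$. The balance under $\tilde z$ is $\tilde x=x-\Delta^++\Delta^-$, and therefore
$$\rho(t)=C(x(t))+p\Delta^+(t)+h\Delta^-(t)-C(\tilde x(t))\ge0 .$$
With $a_H=(1-e^{-\beta H})/\beta$ we have $\int e^{-\beta t}\Delta^\pm dt=a_H\int e^{-\beta t}dz^\pm$. By (4), $k^+=pa_H+e^{-\beta H}\tilde k^+$ and $k^-=ha_H+e^{-\beta H}\tilde k^-$. Hence
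$$J(z)=\tilde J(\tilde z)+E\int_0^\infty e^{-\beta t}\rho(t)\,dt.\tag{5}$$
The Markov property at time $H$ gives $\tilde J(\tilde z)\ge W$. This proves the first assertion.

For the policy in the second assertion, $\tilde z$ is the optimal simple policy started at time $H$. So $\tilde J(\tilde z)=W$, and it remains to bound $E\rho(t)$.

Fix $t$, and let $\tau_1<\dots<\tau_n$ be the transaction times of $\tilde z$ in $(t,t+H]$. Let $b_j$ be $\tilde x(t)$ plus the first $j$ of these transactions. Then $b_0=\tilde x(t)$ and $b_n=x(t)$, so
$$\rho(t)=\sum_{j=1}^n\big[C(b_j)-C(b_{j-1})+C(b_{j-1}-b_j)\big].$$
For a withdrawal, $b_j=U+S(\tau_j)-S(t)$, and the $j$th term is at most $(h+p)\max[-b_j,0]$. For a deposit, $b_j=D+S(\tau_j)-S(t)$, and the term is at most $(h+p)\max[b_j,0]$. Consequently
$$\rho(t)\le(h+p)\,n\,(\omega-\delta)^+,\qquad \omega=\sigma\max_{0\le r\le H}|w(t+r)-w(t)| .$$

The reflection principle gives $P(\omega\ge r)\le2\exp(-r^2/2\sigma^2H)$. Thus $E[(\omega-\delta)^+]^2\le4\sigma^2H\varepsilon^2$.

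After a transaction, another can occur within time $H$ only if $\sigma w$ moves by at least $\delta$. This has conditional probability at most $2\varepsilon^2\le1/2$. So $P(n\ge j+1)\le2^{-j}$ and $En^2\le6$. By the Cauchy–Schwarz inequality,
$$E\rho(t)\le5(h+p)\sigma\sqrt H\,\varepsilon.\tag{6}$$
Substitution in (5) completes the proof. ∎

**COROLLARY.** *Suppose $\mu=0$, $K^\pm>0$, and (3) gives $D<0<U$. There is $c>0$ such that, for all small $H$, every limit point $\gamma_H$ of $\beta V_H(0)$ as $\beta\to0$ satisfies*
$$0\le\gamma_H-(\gamma_0^2-hp\sigma^2H)^{1/2}\le e^{-c/H}.$$

*Proof.* As $\beta\to0$, the costs (4) tend to $K^\pm$, $k^+-pH$ and $k^--hH$. For small $H$ they are never below these limits. By (3), the optimal cost rate for the limiting costs is $\tilde\gamma=(\gamma_0^2-hp\sigma^2H)^{1/2}$, and their thresholds keep $\delta$ bounded away from zero as $H\to0$. The inequality $V_H\ge W$ now gives the lower bound.

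For the upper bound, apply those thresholds to the forecast balance. Then $\beta\tilde J(\tilde z)\to\tilde\gamma$, while (5) and (6) still hold, since their proofs did not use optimality. ∎

In this policy the transaction sizes $u-U$ and $D-d$ are the same as without a forecast. The two pairs of thresholds move toward zero.

## 3. EXISTENCE AND FORM OF AN OPTIMAL POLICY WITHOUT OVERDRAFTS

From now on $K^\pm=0$. We regard the supply as a continuum of units, where unit $a$ is "on" when $y>a$.

A *unit policy* is a right-continuous step process $s_a$ with values in $\{0,1\}$ and $s_a(0-)=1\{a<x_0\}$. It pays $k^+$ to switch on and $k^-$ to switch off. It pays at rate $h$ when $s_a=1$ and $S\le a$, and at rate $p$ when $s_a=0$ and $S>a$. Let $G_a(T)$ be its cost up to time $T$, and let $T_a$ be the first time $S$ reaches $a$.

**LEMMA 1.** *(i) Every policy induces, for almost every $a$, a unit policy with the same horizon, and $\int G_a(T)\,da\le G(T)$.*

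*(ii) Every jointly measurable family of unit policies with horizon $H$ and $\int G_a(T)\,da<\infty$ for all $T$ induces a policy with horizon $H$, and $G(T)\le\int G_a(T)\,da$.*

*Proof.* For (i), take the right-continuous version of $1\{y(t)>a\}$. We have
$$C(y-S)=\int\big[h1\{S\le a<y\}+p1\{y\le a<S\}\big]da .$$
By the coarea formula, the upward and downward variations of $y$ are the integrals over $a$ of the numbers of switches on and off.

For (ii), define $z^\pm$ as these integrals. Then $x(t)=\int[s_a(t)-1\{S(t)>a\}]\,da$, and $C$ is subadditive and positively homogeneous. ∎

In the rest of this section we require $x(t)\ge0$. This is the case $p=\infty$, in which unit $a$ must be on whenever $S>a$. Assume $h>\beta k^-$ and define
$$H^*=\frac1\beta\ln\frac{h+\beta k^+}{h-\beta k^-},\qquad \psi(r)=\frac{\lambda_1e^{\lambda_2r}-\lambda_2e^{\lambda_1r}}{\lambda_1-\lambda_2},$$
where $\lambda_1>0>\lambda_2$ solve $\frac12\sigma^2\lambda^2-\mu\lambda-\beta=0$. The function $\psi$ is strictly convex, with minimum $\psi(0)=1$.

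Let $V^\circ$ be the cost of never withdrawing and depositing only as needed. The balance under that policy is $X(t)=\max[x_0,\max_{r\le t}S(r)]-S(t)$. For $t\ge H$ put $m(t)=\max_{t-H\le r\le t}S(r)-S(t)$.

**THEOREM 2.** *Suppose $K^\pm=0$, overdrafts are prohibited, $h>\beta k^-$ and $x_0\ge0$. For $0<H\le H^*$, let $u\ge0$ solve $\psi(-u)=e^{\beta(H^*-H)}$. It is optimal to transact only as needed to keep*
$$0\le x(t)\le b(t)=\max\Big[\max_{0\le r\le H}S(t+r)-S(t),\ \ S(t+H)-S(t)+u\Big].$$
*The optimal cost is*
$$V_H=V^\circ-e^{\beta H}(h-\beta k^-)\,E\int_H^\infty e^{-\beta t}\big(X(t)-\max[u,m(t)]\big)^+dt.\tag{7}$$
*For $H^*\le H\le\infty$ we have $V_H=V_{H^*}$.*

*If $\mu=0$, $H'=\min[H,k/h]$ and $N$ is standard normal, then for every $H>0$*
$$\gamma_H=h\sigma\,E\max\Big[\sqrt{H'}\,|N|,\ \sqrt{k/h-H'}\Big].\tag{8}$$

*Proof.* Fix $a$, and let $s_a^\circ$ be the unit policy induced by never withdrawing. Put $\bar h=h+\beta k^+$. Integration by parts shows that the discounted cost of a feasible $s_a$ exceeds that of $s_a^\circ$ by
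$$\bar h\int_0^\infty e^{-\beta t}(s_a-s_a^\circ)\,dt+k\sum_{\text{switches off at }\theta}e^{-\beta\theta}.$$

Savings can therefore occur only during *spells*, the maximal intervals $(g,l)$ on which $S<a$ and $s_a^\circ=1$. Almost surely $s_a(g-)=1$ for every spell. This holds because $S$ exceeds $a$ at times arbitrarily close to $g$ on the left, or else $g=0$ and $a<x_0$.

Define $\kappa\ge0$ by $\bar h-\beta\kappa=e^{\beta H}(h-\beta k^-)$, so that $k=\bar ha_H+e^{-\beta H}\kappa$. Suppose the first switch off in $[g,l)$ occurs at $\theta$, and put $\tau=\theta+H$. The saving in the spell is at most
$$\bar h\int_\theta^le^{-\beta t}dt-ke^{-\beta\theta}\le1\{\tau<l\}\Big[\bar h\int_\tau^le^{-\beta t}dt-\kappa e^{-\beta\tau}\Big].\tag{9}$$
So only spells longer than $H$ matter. The successive times $g+H$ at which spells reach age $H$ are $\mathcal F_t$-stopping times. So are the corresponding times $\tau\ge g+H$, because $s_a(t-H)$ is $\mathcal F_t$-adapted.

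Let $q(t)=a-S(t)$. Define
$$v(q)=\bar h/\beta-(\bar h/\beta-\kappa)\,\psi(q-u)\quad(0\le q\le u),\qquad v(q)=\kappa\quad(q\ge u).$$
The choice of $u$ makes $v(0)=0$. Moreover $v$ is continuously differentiable, $v\le\kappa$, and
$$\beta v+\mu v'-\tfrac12\sigma^2v''=\bar h-(\bar h-\beta\kappa)1\{q>u\}\qquad(q\ne u).$$
On $\{\tau<l\}$, Itô's formula gives
$$\kappa e^{-\beta\tau}\ge e^{-\beta\tau}v(q(\tau))=E\Big[\int_\tau^le^{-\beta t}\big(\bar h-(\bar h-\beta\kappa)1\{q(t)>u\}\big)dt\,\Big|\,\mathcal F_\tau\Big].$$
By (9), the expected saving in the spell is at most
$$(\bar h-\beta\kappa)\,E\int_{g+H}^le^{-\beta t}1\{q(t)>u\}\,dt .$$
Equality holds if $\tau$ is the first time in $[g+H,l)$ at which $q\ge u$, and the unit stays off from $\tau-H$ until $l$. If there is no such time, the unit stays on.

This rule has horizon $H$. It switches the unit on when $S$ rises above $a$, and off when $S+b$ is at or below $a$. These unit policies are nested in $a$, and they are the level sets of the policy in the theorem.

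At time $t\ge H$, unit $a$ is in a spell of age above $H$ with $q>u$ exactly when $\max[u,m(t)]<a-S(t)<X(t)$, apart from a null set of $a$. Summing over spells, integrating over $a$ and using Lemma 1, we obtain optimality and (7).

When $H=H^*$ we have $\kappa=u=0$. The rule then takes $\theta=g$ in every spell longer than $H^*$, which maximizes (9) path by path. Hence no further information helps.

Finally let $\mu=0$ and $\beta\to0$. Then $H^*\to k/h$. Since $\psi(-u)=\cosh(u\sqrt{2\beta}/\sigma)$, the threshold for horizon $\min[H,H^*]$ tends to $\sigma\sqrt{k/h-H'}$. Both $EX(t)$ and the expected deposits under never withdrawing are $O(\sqrt t)$. So (7), with $H$ replaced by $\min[H,H^*]$, gives
$$\beta V_H(0)=h\beta\,E\int_H^\infty e^{-\beta t}\min\big[X(t),\max[u,m(t)]\big]dt+o(1).$$
Now $X(t)\to\infty$ in probability, and $m(t)$ is distributed as $\sigma\sqrt H|N|$. This proves (8). ∎

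The policy keeps enough cash to cover the largest shortfall in sight, and enough to finish the forecast window with a reserve $u$. The reserve shrinks to zero at the planning horizon $H^*$. By (8), the cost rate falls from $\sigma\sqrt{hk}$ to $\sigma\sqrt{2hk/\pi}$ as $H$ grows. The horizon $k/2h$ already earns about 87 percent of this saving.

## 4. EXPLICIT VALUE OF A PERFECT FORECAST

We return to finite $p$, and take $H=\infty$, $K^\pm=0$ and $x_0=0$. We first consider cash management with $\mu=0$, for which (3) gives $\gamma_0=\sigma\sqrt{hpk/(h+p)}$.

Let $Y_a$ be the two-sided reflection in $[0,k]$ of the path
$$A_a(t)=\int_0^t\big[p1\{S>a\}-h1\{S\le a\}\big]dr,$$
started at $Y_a(0)=k1\{a<0\}$. Thus $Y_a$ rises at rate $p$ while $S>a$ and $Y_a<k$. It falls at rate $h$ while $S\le a$ and $Y_a>0$. Let $\Lambda_a(T)$ be its total downward movement on $[0,T]$.

Let $\hat s_a(t)$ indicate that the next visit of $Y_a$ to $\{0,k\}$ is at $k$; we take the right-continuous version. This is well defined, because $S$ has arbitrarily long excursions from $a$. It is a step process, because $Y_a$ is Lipschitz.

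**LEMMA 2.** *Put $\Psi=(1-s_a)(Y_a-k^+)$. Every unit policy satisfies*
$$G_a(T)\ge\Lambda_a(T)+\Psi(T)-\Psi(0-),$$
*and equality holds for $\hat s_a$.*

*Proof.* While $s_a=1$, the right side grows at rate $h1\{S\le a,\,Y_a>0\}$. While $s_a=0$, it grows at rate $p1\{S>a,\,Y_a<k\}$. A switch on changes it by $k^+-Y_a\le k^+$, and a switch off by $Y_a-k^+\le k^-$. This proves the inequality.

The policy $\hat s_a$ switches on only when $Y_a=0$ and off only when $Y_a=k$. Between switches, $Y_a>0$ while it is on and $Y_a<k$ while it is off. So each comparison is an equality. ∎

Let $L_a$ be the local time of $S$ at $a$, normalized so that $\int L_a(T)\,da=T$. Define $\alpha\in(0,\frac12)$ by $\tan\pi\alpha=\sqrt{p/h}$.

**LEMMA 3.** *Let $\mu=0$. For any initial value $Y_0(0)\in[0,k]$,*
$$\lim_{t\to\infty}\frac{E\Lambda_0(t)}{EL_0(t)}=c^*=\sigma\sqrt{2hk}\;\frac{\Gamma(\alpha+\frac12)}{\Gamma(\alpha)} .$$

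*Proof.* See the appendix.

**THEOREM 3.** *Suppose $\mu=0$ and $K^\pm=0$. Then*
$$\gamma_\infty=\frac{\sqrt2}{\pi}\,\Gamma(1-\alpha)\,\Gamma(\tfrac12+\alpha)\;\gamma_0 .\tag{10}$$

*Proof.* Let $R(T)$ be the length of the range of $S$ on $[0,T]$, so that $ER(T)=O(\sqrt T)$. For $a$ outside this range, $\Lambda_a(T)=0$ and $\hat s_a$ has cost nothing up to time $T$. For all $a$, $|\Psi(T)-\Psi(0-)|\le k$.

By Lemmas 1 and 2, every policy has
$$G(T)\ge\int\Lambda_a(T)\,da-kR(T).$$
The policy induced by the $\hat s_a$ has
$$G(T)\le\int\Lambda_a(T)\,da+kR(T).$$

The processes $Y_a$ and $L_a$ are constant until $T_a$. By Lemma 3 and the strong Markov property, for each $\eta>0$ there is a constant $c_\eta$ with
$$|E\Lambda_a(T)-c^*EL_a(T)|\le\eta\,EL_a(T)+c_\eta P(T_a\le T).$$
Integration over $a$ gives $E\int\Lambda_a(T)\,da=c^*T+o(T)$. Hence $\gamma_\infty=c^*$ by (1). Since $\gamma_0=\sigma\sqrt{hk}\,\sin\pi\alpha$, the reflection formula for $\Gamma$ yields (10). ∎

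The factor in (10) is log-convex in $\alpha$ and symmetric about $\alpha=1/4$. It is smallest when $h=p$, where it equals $\sqrt2\,\Gamma(3/4)^2/\pi\approx0.676$. It increases to $\sqrt{2/\pi}\approx0.798$ as $p/h$ tends to $0$ or $\infty$, in agreement with (8). The fraction saved does not depend on $\sigma$ or on $k^\pm$.

We next consider the inventory model, in which $z^-\equiv0$, and take $\mu>0$. Without a forecast it is optimal to reflect the stock at a fixed level [11, 7]. The stationary stock is that level plus an exponential variable with mean $\sigma^2/2\mu$. A newsvendor calculation gives
$$\gamma_0=k^+\mu+\frac{\sigma^2}{2\mu}\,p\ln(1+h/p).\tag{11}$$

**THEOREM 4.** *In the inventory model with $\mu>0$ and no fixed cost,*
$$\gamma_\infty=k^+\mu+\frac{\sigma^2}{\pi\mu}\Big[p\arctan\sqrt{h/p}+h\arctan\sqrt{p/h}-\sqrt{hp}\Big].\tag{12}$$

*Proof.* Lemma 1 applies with nondecreasing unit policies. Units $a<0$ are always on, and their total expected cost is bounded in $\beta$.

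Let $\Theta$ be the total time during which $S\le0$. If unit $0$ is switched on at time $\tau$, its undiscounted cost is $k^++h\Theta+A_0(\tau)$. Put $I=h\Theta+\min A_0$.

Unit $a\ge0$ gains nothing by being on before $T_a$, and $Ee^{-\beta T_a}=e^{\lambda_2a}$. Switching it on at the first minimizer of $A_a$ therefore has expected discounted cost at most $e^{\lambda_2a}(k^++EI)$.

Conversely, let $I_r$ be the least undiscounted cost of unit $0$ on $[0,r]$. Every unit policy for $a$ has expected discounted cost at least $e^{\lambda_2a}e^{-\beta r}EI_r$. Since $S(t)\to\infty$, $I_r$ increases to $k^++I$. We integrate over $a$ and use $\beta/|\lambda_2|\to\mu$. Letting $r\to\infty$ gives
$$\gamma_\infty=\mu(k^++EI).$$

To compute $EI$, stop $S$ when $L_0$ first exceeds $\ell$. Let $s$ and $t$ be the times it has then spent above and below zero. Without drift they are independent, each with density
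$$f_\ell(t)=\tfrac12\sigma\ell\,(2\pi t^3)^{-1/2}\exp(-\sigma^2\ell^2/8t)$$
(see [15, Ch. XII]). By Girsanov's theorem, the drift multiplies their joint density by $e^{-\nu(s+t)}$, where $\nu=\mu^2/2\sigma^2$. Thus $ps-ht$, as a function of $\ell$, is an integrable Lévy process killed at an independent exponential time of rate $\mu$. Its infimum is $\min A_0$, because $A_0$ is monotone during each excursion and increases during the last, infinite one.

Spitzer's identity states that $E\sup_{\ell\le T}Z(\ell)=\int_0^T\ell^{-1}E\max[Z(\ell),0]\,d\ell$ for an integrable Lévy process $Z$ [8, Proposition 1]. We apply it to $ht-ps$ and average over the killing time:
$$-E\min A_0=\iint(ht-ps)^+e^{-\nu(s+t)}\int_0^\infty f_\ell(s)f_\ell(t)\,\frac{d\ell}{\ell}\;ds\,dt .$$
The inner integral equals $[2\pi(s+t)\sqrt{st}\,]^{-1}$. Substituting $s=r\sin^2\phi$ and $t=r\cos^2\phi$, we obtain
$$-E\min A_0=\frac{\sigma^2}{\mu^2}\cdot\frac2\pi\int_0^{\pi/2}(h\cos^2\phi-p\sin^2\phi)^+d\phi .$$
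Also $E\Theta=\sigma^2/2\mu^2$. Therefore
$$EI=\frac{\sigma^2}{\mu^2}\cdot\frac2\pi\int_0^{\pi/2}\min[h\cos^2\phi,\ p\sin^2\phi]\,d\phi .$$
Splitting the integral at $\phi=\arctan\sqrt{h/p}$ gives (12). ∎

Unlike (11), formula (12) is symmetric in $h$ and $p$. When $h=p$, the forecast removes about 48 percent of the holding and penalty cost. As $h\to\infty$, (11) grows without bound while (12) stays below $k^+\mu+p\sigma^2/2\mu$. So $\gamma_0/\gamma_\infty$ is unbounded.

Fixed costs can only raise $V_H$, so (10) and (12) remain lower bounds when they are present. We have not found the exact value of a perfect forecast with fixed costs, or with drift and finite $p$ when transactions go both ways. Intermediate horizons with finite $p$ also remain unsolved.

## APPENDIX

*Proof of Lemma 3.* Indexed by $L_0$, the excursions of $S$ from zero form a Poisson process. Those of a given sign with length above $r$ arrive at rate $\sigma(2\pi r)^{-1/2}$ [15, Ch. XII].

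Let $Z(\ell)$ be the value of $Y_0$ when $L_0$ first exceeds $\ell$. A positive excursion of length $r$ moves $Z$ from $v$ to $\min[v+pr,k]$. A negative one moves it to $\max[v-hr,0]$. There is no other movement, since $Y_0$ is Lipschitz and the zero set of $S$ has measure zero.

The process $Z$ regenerates at $0$ after each negative excursion longer than $k/h$, and these arrive at a positive finite rate. By the renewal–reward theorem, there is a probability measure $\Pi$ on $[0,k]$ such that $\ell^{-1}\int_0^\ell f(Z)\to\int f\,d\Pi$ almost surely for each bounded Borel $f$.

We show that $\Pi$ is a beta law. For reflected stable processes this is known from the exit probabilities of Rogozin [16] and the duality of Siegmund [17]. We include a direct argument.

For $f\in C^1[0,k]$, the compensation formula shows that $f(Z)$ has the bounded drift
$$\frac{\sigma}{\sqrt{2\pi}}\Big[\sqrt p\int_v^k\frac{f'(\xi)\,d\xi}{\sqrt{\xi-v}}-\sqrt h\int_0^v\frac{f'(\xi)\,d\xi}{\sqrt{v-\xi}}\Big]$$
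at $Z=v$. Since $f(Z)$ is bounded, this drift has $\Pi$-average zero. As $f'$ is an arbitrary continuous function,
$$\sqrt p\int_{v<\xi}\frac{\Pi(dv)}{\sqrt{\xi-v}}=\sqrt h\int_{v>\xi}\frac{\Pi(dv)}{\sqrt{v-\xi}}\qquad\text{for almost every }\xi\in(0,k).\tag{A1}$$

Put $\alpha'=\frac12-\alpha$, and let $B$ be the beta function. The substitution $v=\xi t/(1-\xi+\xi t)$ gives
$$\int_0^\xi\frac{v^{\alpha-1}(1-v)^{\alpha'-1}}{\sqrt{\xi-v}}\,dv=B(\alpha,\tfrac12)\,\xi^{\alpha-1/2}(1-\xi)^{\alpha'-1/2}.$$
By symmetry, the corresponding integral over $(\xi,1)$ is the same expression with $B(\alpha',\frac12)$ in place of $B(\alpha,\frac12)$. Moreover
$$\frac{B(\alpha,\frac12)}{B(\alpha',\frac12)}=\frac{\sin\pi\alpha'}{\sin\pi\alpha}=\sqrt{h/p}.$$
Hence the beta$(\alpha,\alpha')$ law, scaled to $[0,k]$, satisfies (A1).

To prove uniqueness, let $F$ be the difference of the distribution functions of two solutions. It has bounded variation and vanishes outside $[0,k]$. Using $|\xi-v|^{-1/2}=\frac12\int_{|\xi-v|}^\infty r^{-3/2}dr$, we rewrite (A1) as
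$$\int_0^\infty\Big[\sqrt p\,\big(F(\xi)-F(\xi-r)\big)+\sqrt h\,\big(F(\xi)-F(\xi+r)\big)\Big]r^{-3/2}dr=0$$
for almost every $\xi\in(0,k)$. Multiply by $F(\xi)$ and integrate over $\xi$. Fubini's theorem applies because $\|F(\cdot+r)-F\|_1\le\text{const}\cdot\min[r,1]$. The result is
$$\tfrac12(\sqrt p+\sqrt h)\int_0^\infty\|F(\cdot+r)-F\|_2^2\;r^{-3/2}dr=0 .$$
So $F=0$ almost everywhere, and $\Pi$ is the scaled beta law.

Finally, at $Z=v$ the expected downward movement per unit of local time is $\sigma\sqrt{2hv/\pi}$. The total downward movement in all excursions begun by time $t$ differs from $\Lambda_0(t)$ by at most $k$. The compensation formula therefore gives
$$\Big|E\Lambda_0(t)-\sigma\sqrt{2h/\pi}\;E\int_0^{L_0(t)}\sqrt{Z(\ell)}\,d\ell\Big|\le k .$$
The variables $L_0(t)/\sqrt t$ all have the same integrable law, and $L_0(t)\to\infty$. It follows that
$$\frac{E\Lambda_0(t)}{EL_0(t)}\to\sigma\sqrt{2h/\pi}\int\sqrt v\,\Pi(dv)=\sigma\sqrt{2hk/\pi}\;\frac{B(\alpha+\frac12,\alpha')}{B(\alpha,\alpha')}=c^* .\qquad∎$$
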